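\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}

\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\X{\hat{X}^{max}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Analysis of Penalised FTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Leith and Iosifidis showed that, under a penalty growth condition, Penalised Follow-The-Regularised-Leader (FTRL) has $O(\sqrt t)$ regret and $O(\sqrt t)$ violation for time-varying constraints. We give a short, self-contained proof based on one elementary lemma. The growth condition makes the newest penalty redundant, so after finitely many rounds every action incurs zero penalty. This removes the need for a second regret-type argument for the violation, and improves its bound to $O(1)$. We also make explicit two conventions on which the original proof relies, and show that the theorem fails if either is dropped.
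\end{abstract}
\keywords{FTRL \and online convex optimisation \and exact penalties}

\section{Introduction}

In online convex optimisation \cite{zinkevich} with time-varying constraints, a learner picks an action $x_\tau$ from a bounded set $D\subset\mathbb{R}^n$, and only then sees a loss $f_\tau$ and convex constraints $g_\tau^{(1)},\dots,g_\tau^{(m)}$. The Penalised FTRL algorithm of Leith and Iosifidis \cite{li} charges an action for violating the running averages of the constraints. With
\[
\bar g_i^{(j)}:=\frac1i\sum_{k=1}^i g_k^{(j)},\qquad
h_i:=\sum_{j=1}^m\max\big\{0,\bar g_i^{(j)}\big\},\qquad
F_i:=f_i+\gamma h_i,
\]
and a regulariser $R_\tau$, it starts from any $x_1\in D$ and plays
\begin{align}
x_{\tau+1}\in\arg\min_{x\in D}\Phi_\tau(x),\qquad \Phi_\tau:=R_\tau+\sum_{i=1}^\tau F_i. \label{eq:update}
\end{align}
Its benchmark consists of the actions that have never been penalised:
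\begin{align*}
\X_t&:=\big\{x\in D:\bar g_i^{(j)}(x)\le0,\ \forall i\le t,\ j\le m\big\}\\
&\phantom{:}=\big\{x\in D: h_1(x)=\dots=h_t(x)=0\big\}.
\end{align*}
The main result of \cite{li}, Theorem 2 there, says that under the conditions recalled in Section~\ref{sec:prelim}, and for $\gamma$ large enough, the regret and violation
\[
\R_t:=\sum_{i=1}^t\big(f_i(x_i)-f_i(y)\big)\quad(y\in\X_t),\qquad \V_t:=\sum_{i=1}^t h_i(x_i)
\]
are both at most $O(\sqrt t)$. Throughout, violation means this quantity, as it does in that theorem. Our aim is a simpler proof.

\emph{Looking One Round Ahead.} The difficulty is that $x_\tau$ is chosen from $h_1,\dots,h_{\tau-1}$ but is judged by $h_\tau$. The proof in \cite{li} therefore has two stages: it shows that $x_\tau\in\X_{\tau-1}$, and then bounds the cost of being one round late. We instead compare $x_\tau$ directly with $\X_\tau$. The growth condition supplies linearly many active constraints at each boundary point of this set, and at most $m$ of them belong to round $\tau$. The others are already in the learner's objective, and they suffice to force $x_\tau\in\X_\tau$. Then $h_\tau(x_\tau)=0$ and there is no second stage.

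\section{Related Work}

Mannor et al.\ \cite{mannor} showed that sublinear regret and sublinear violation of the summed constraints are in general incompatible when the comparator need only be feasible on average over the whole horizon. Much of the literature therefore uses comparators that are feasible in every round, e.g.\ \cite{sinha}, or restricts the constraints to be fixed \cite{yuneely} or i.i.d.\ \cite{yulee}. Penalty methods have also recently been applied to problems with memory \cite{abdullah}. These works concern other algorithms and other measures of violation.

The only proof of the theorem that we know of is the original one \cite{li}. It proves Zangwill's exact penalty lemma \cite{zangwill}, reworks that proof to count active constraints, and deduces an exact penalty theorem for the iterates. It then bounds $\V_t$ by applying the Be-The-Leader lemma to the penalties, together with a stability lemma for strongly convex minimisers. The regret bound is quoted from FTRL theory.

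We invoke none of these results, but our tools are classical. Following the chord to a Slater point goes back to \cite{zangwill}, and its use to bound a distance to Robinson \cite{robinson}. Counting the constraints that are active where the chord meets the boundary is the idea of \cite{li}. That a large multiple of the distance is an exact penalty for a Lipschitz objective is Clarke's principle \cite[Prop.~2.4.3]{clarke}. Our regret calculation is the usual telescoping argument, as in McMahan \cite{mcmahan}, with the penalty treated as non-negative extra regularisation. What is new is the observation that the current round can be left out of the count, and the resulting $O(1)$ violation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

As in \cite{li}, the domain $D$ need not be convex and the minima in \eqref{eq:update} are taken to exist. Let $K$ be the convex hull of $D$, and let $\Delta>0$ bound its diameter. All functions are defined and continuous on $K$, and convexity refers to $K$. Put $R_0:=0$ and $r_i:=R_i-R_{i-1}$. The hypotheses of \cite{li} are the following.

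\begin{condition}[FTRL]\label{cond:ftrl}
For every $\tau$, the sum $\sum_{i=1}^\tau F_i$ is convex and $R_\tau$ is $\sqrt\tau$-strongly convex. The functions $f_i$, $g_i^{(j)}$ and $r_i$ are uniformly Lipschitz on $D$.
\end{condition}

The Lipschitz assumption is made in \cite{li} for $F_i$ instead of $f_i$. This is equivalent, since $h_i$ is $mL_g$-Lipschitz, where $L_g$ is a common Lipschitz constant of the $g_i^{(j)}$. Let $L$ be a common Lipschitz constant of the functions $\ell_i:=f_i+r_i$. It does not depend on $\gamma$. We have $\Phi_0=0$ and $\Phi_\tau=\sum_{i\le\tau}(\ell_i+\gamma h_i)$, and strong convexity gives
\begin{align}
\Phi_\tau\Big(\frac{x+x'}2\Big)\le\frac{\Phi_\tau(x)+\Phi_\tau(x')}2-\frac{\sqrt\tau}8\|x-x'\|^2. \label{eq:mid}
\end{align}

\begin{condition}[Penalty Growth]\label{cond:growth}
There are a Slater point $z\in D$, constants $\eta,\beta>0$ and an integer $t_\epsilon\ge0$ such that, for every $\tau>t_\epsilon$:
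(i) $\bar g_\tau^{(j)}(z)<-\eta$ for all $j$; and
(ii) at each boundary point $v$ of $\X_\tau$, at least $\beta\tau/\eta$ pairs $(i,j)$ with $i\le\tau$, $j\le m$ satisfy $\bar g_i^{(j)}(v)\ge0$.
\end{condition}

We take boundaries relative to $K$. Taking them in $\mathbb{R}^n$ only strengthens the condition, so that reading is covered too.

\subsection{Two Conventions}\label{sec:conv}

First, the Slater point is feasible: $h_i(z)=0$ for all $i$, including $i\le t_\epsilon$. This is how Condition~\ref{cond:growth} is used in the proof of \cite[Theorem 2]{li}.

Second, an $O(\sqrt t)$ regret bound for FTRL presupposes that the regulariser itself costs $O(\sqrt t)$. We keep this cost visible as
\[
B_t:=\sup_D R_t-\sum_{i=1}^t\inf_D r_i .
\]
For the regulariser $R_\tau=\sqrt\tau\|x\|_2^2$ used in \cite{li} we have $B_t\le\sqrt t\,\sup_D\|x\|_2^2$. More generally, $B_t=O(\sqrt t)$ in the standard setting \cite{mcmahan} of increments $r_i\ge0$ whenever $\sup_D R_t=O(\sqrt t)$.

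Section~\ref{sec:nec} shows that neither convention can be dropped.

\section{Penalised FTRL}

\subsection{Past Penalties Are Large Outside The Current Benchmark}

Set $c:=m\eta(t_\epsilon+1)$. Note that the sum in the next lemma stops at $\tau-1$, while the benchmark is that of round $\tau$.

\begin{lemma}[Look-Ahead]\label{lem:ahead}
Under Condition~\ref{cond:growth} with $z$ feasible, for all $\tau>\max\{t_\epsilon,c/\beta\}$ and $x\in K$,
\[
\sum_{i<\tau}h_i(x)\ \ge\ \frac{\beta\tau-c}{\Delta}\,\dist\big(x,\X_\tau\big).
\]
\end{lemma}
\begin{proof}
We may assume $x\notin\X_\tau$. Since $z\in\X_\tau$, some point $v=(1-s)x+sz$ with $0\le s\le1$ lies on the boundary of $\X_\tau$, and $\dist(x,\X_\tau)\le\|x-v\|\le s\Delta$. From the pairs $(i,j)$ with $i\le\tau$ and $\bar g_i^{(j)}(v)\ge0$, discard those with $i\le t_\epsilon$ or $i=\tau$. At least $(\beta\tau-c)/\eta$ pairs remain, and by convexity each satisfies
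\[
0\le\bar g_i^{(j)}(v)\le(1-s)\bar g_i^{(j)}(x)-s\eta\le\max\big\{0,\bar g_i^{(j)}(x)\big\}-s\eta .
\]
Summing over them gives $\sum_{i<\tau}h_i(x)\ge(\beta\tau-c)s$. \qed
\end{proof}

\subsection{Main Result: $O(\sqrt t)$ Regret \& $O(1)$ Violation}

\begin{theorem}[Penalised FTRL]\label{th:main}
Let Conditions~\ref{cond:ftrl} and~\ref{cond:growth} hold with $z$ feasible, and let $\gamma>L\Delta/\beta$. Fix an integer $T\ge\max\{t_\epsilon,\gamma c/(\gamma\beta-L\Delta)\}$. Then the actions \eqref{eq:update} satisfy $x_\tau\in\X_\tau$ for every $\tau>T$, and for all $t$ and $y\in\X_t$,
\[
\V_t\le mL_g\Delta T,\qquad \R_t\le B_t+2L^2\sqrt t+L\Delta T .
\]
In particular $\V_t=O(1)$, and $\R_t\le O(\sqrt t)$ when $B_t=O(\sqrt t)$.
\end{theorem}
\begin{proof}
\textit{Constraint Violation}: Let $\tau>T$. The action $x_\tau$ minimises $\Phi_{\tau-1}$ over $D$, and the penalties in $\Phi_{\tau-1}$ vanish on $\X_\tau$. So for every $v\in\X_\tau$,
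\[
\gamma\sum_{i<\tau}h_i(x_\tau)\le\sum_{i<\tau}\big(\ell_i(v)-\ell_i(x_\tau)\big)\le L\tau\|x_\tau-v\| .
\]
Take the infimum over $v$ and apply Lemma~\ref{lem:ahead}. With $\delta:=\dist(x_\tau,\X_\tau)$, this gives $\gamma(\beta\tau-c)\delta\le L\Delta\tau\delta$. But $\gamma(\beta\tau-c)>L\Delta\tau$ by the choice of $T$, so $\delta=0$. As the constraints are continuous, $x_\tau\in\X_\tau$ and $h_\tau(x_\tau)=0$. Each of the first $T$ rounds contributes $h_i(x_i)=h_i(x_i)-h_i(z)\le mL_g\Delta$.

\textit{Regret}: Put $d_\tau:=\|x_{\tau+1}-x_\tau\|$ and $a_\tau:=\Phi_{\tau-1}(x_{\tau+1})-\Phi_{\tau-1}(x_\tau)\ge0$. Since $h_\tau\ge0$,
\begin{align}
\Phi_\tau(x_{\tau+1})-\Phi_{\tau-1}(x_\tau)\ge a_\tau+\ell_\tau(x_{\tau+1})\ge\ell_\tau(x_\tau)-(Ld_\tau-a_\tau). \label{eq:step}
\end{align}
For $\tau\le T$ we use $Ld_\tau-a_\tau\le L\Delta$. For $\tau>T\ge1$, the midpoint $u$ of $x_\tau$ and $x_{\tau+1}$ lies in the closure of $D$. (This is trivial for convex $D$. In general both actions lie in $\X_\tau$, so the convex penalties $h_i$, $i<\tau$, vanish at $u$, and Lemma~\ref{lem:ahead} applies.) Hence $\Phi_{\tau-1}(u)\ge\Phi_{\tau-1}(x_\tau)$, and \eqref{eq:mid} yields $a_\tau\ge\sqrt{\tau-1}\,d_\tau^2/4$. Maximising over $d_\tau$ gives $Ld_\tau-a_\tau\le L^2/\sqrt{\tau-1}$. Summing \eqref{eq:step} over $\tau\le t$, we obtain
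\[
\sum_{\tau=1}^t\ell_\tau(x_\tau)-L\Delta T-2L^2\sqrt t\ \le\ \Phi_t(x_{t+1})\ \le\ \Phi_t(y)=R_t(y)+\sum_{\tau=1}^t f_\tau(y).
\]
The claim follows because $\ell_\tau=f_\tau+r_\tau$ and $R_t(y)-\sum_{\tau\le t}r_\tau(x_\tau)\le B_t$. \qed
\end{proof}

This completes the proof of \cite[Theorem 2]{li}. The lemma also shows how strong the growth condition is: the constraints may vary forever, but the benchmark cannot.

\begin{corollary}[The Benchmark Freezes]\label{cor:freeze}
Under Condition~\ref{cond:growth} with $z$ feasible, $\X_\tau=\X_{\tau-1}$ for all $\tau>\max\{t_\epsilon,c/\beta\}$.
\end{corollary}
\begin{proof}
For $x\in\X_{\tau-1}$ the left-hand side in Lemma~\ref{lem:ahead} is zero, so $x\in\X_\tau$. The reverse inclusion holds by definition. \qed
\end{proof}

\subsection{Necessity of The Two Conventions}\label{sec:nec}

Nothing in this subsection is needed for Theorem~\ref{th:main}. Its purpose is to show that the conventions of Section~\ref{sec:conv} are not a price paid for the shorter proof.

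\subsubsection{Cost Of The Regulariser.}
Take $D=[0,1]$, $f_i(x)=-x$, the single constraint $g_i(x)=x(x-1)$, and $R_\tau(x)=\sqrt\tau x^2+\tau x$. Both conditions hold, with $z=1/2$, $t_\epsilon=0$ and $\eta=\beta=1/5$. For every $\gamma$ we have $\Phi_\tau(x)=\sqrt\tau x^2$, so $x_\tau=0$ for $\tau\ge2$. The regret against $y=1$ is at least $t-1$.

\subsubsection{Feasibility Of The Slater Point.}
Feasibility of $z$ is automatic if $t_\epsilon=0$. It is also automatic if $\X_\tau$ has an interior point $w$, relative to $K$, for some $\tau>\max\{t_\epsilon,c/\beta\}$. Indeed, if $z$ were infeasible then $z\notin\X_\tau$, and the segment from $w$ to $z$ would meet the boundary of $\X_\tau$ at a point $v\ne w$. By convexity $\bar g_i^{(j)}(v)<0$ for $t_\epsilon<i\le\tau$. At most $mt_\epsilon<\beta\tau/\eta$ constraints would be active at $v$, contradicting Condition~\ref{cond:growth}.

In the remaining degenerate case, even the $O(\sqrt t)$ violation bound can fail. Take $D=[0,1]$, $f_i(x)=x$ and $R_\tau(x)=\sqrt\tau x^2$. With $b(s):=(1-s^{-1/4})/2$, let
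\[
\bar g_1^{(1)}(x)=1-x,\qquad \bar g_i^{(1)}(x)=x-1\ \ (i\ge2),\qquad \bar g_i^{(2)}(x)=b(i)-x\ \ (i\ge1).
\]
These are the running averages of the affine constraints $g_i^{(j)}=i\bar g_i^{(j)}-(i-1)\bar g_{i-1}^{(j)}$, which are $3$-Lipschitz. Here $\X_\tau=\{1\}$, with $\tau$ constraints active at that point. So both conditions hold with $z=3/4$, $t_\epsilon=1$ and $\eta=\beta=1/5$, but $h_1(z)>0$.

Fix any $\gamma\ge1$, put $\theta:=1-1/(2\gamma)$, and let $\tau>4\gamma$. At a point $x\in[b(\theta\tau),1)$, the only pairs with $i\le\tau$ that can be violated are $(1,1)$ and the $(i,2)$ with $i>\theta\tau$. There are at most $\tau/(2\gamma)+2$ of them, so the right derivative of $\Phi_\tau$ at $x$ is at least $\tau/2-2\gamma>0$. Hence $x_{\tau+1}\le b(\theta\tau)$ and
\[
h_{\tau+1}(x_{\tau+1})\ge b(\tau)-b(\theta\tau)=\tfrac12\big(\theta^{-1/4}-1\big)\tau^{-1/4}.
\]
Therefore $\V_t=\Omega(t^{3/4})$, however large $\gamma$ is.

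\section{Summary and Conclusions}

The guarantee of Leith and Iosifidis for Penalised FTRL follows from one chord inequality and one telescoping sum. Their growth condition survives the removal of the current round's constraints, so past penalties already enforce the current benchmark. For the same algorithm and benchmark, this gives $O(\sqrt t)$ regret and bounded violation, on convex and non-convex domains alike. It also shows that the condition forces the benchmark to be eventually constant, so benchmarks that keep shrinking call for a different hypothesis.

\begin{thebibliography}{11}

\bibitem{abdullah}
Abdullah, M., Iosifidis, G., Elayoubi, S.E., Chahed, T.: Constrained online convex optimization with memory and predictions. arXiv:2603.21375 (2026)

\bibitem{clarke}
Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)

\bibitem{li}
Leith, D.J., Iosifidis, G.: Penalised FTRL with time-varying constraints. In: Proc. of ECML PKDD (2022). Numbering follows arXiv:2204.02197

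\bibitem{mannor}
Mannor, S., Tsitsiklis, J.N., Yu, J.Y.: Online learning with sample path constraints. Journal of Machine Learning Research \textbf{10}, 569--590 (2009)

\bibitem{mcmahan}
McMahan, H.B.: A survey of algorithms and analysis for adaptive online learning. Journal of Machine Learning Research \textbf{18}, 1--50 (2017)

\bibitem{robinson}
Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM Journal on Control \textbf{13}(2), 271--273 (1975)

\bibitem{sinha}
Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: Proc. of NeurIPS (2024)

\bibitem{yuneely}
Yu, H., Neely, M.J.: A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. Journal of Machine Learning Research \textbf{21} (2020)

\bibitem{yulee}
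Yu, K., Lee, J., Lee, D.: Constrained online convex optimization without Slater's condition. arXiv:2606.31480 (2026)

\bibitem{zangwill}
Zangwill, W.I.: Non-linear programming via penalty functions. Management Science \textbf{13}(5), 344--358 (1967)

\bibitem{zinkevich}
Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proc. of ICML (2003)

\end{thebibliography}

\end{document}
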